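\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{remark}{REMARK}
\def\F{{\cal F}}
\def\HH{{\cal H}}
\def\II{{\cal I}}
\def\R{{\bf R}}
\def\E{{\bf E}\,}
\def\C{{\bf C}}
\title{AN EXACT FREQUENCY CRITERION FOR THE EXISTENCE OF AN OPTIMAL
DETERMINISTIC CONTROL FOR STABLE IT\^O EQUATIONS WITH MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An indefinite quadratic functional is minimized over deterministic controls
$u\in L^2[(0,\infty),\R^m]$ for a stable linear vector It\^o equation. The drift and
the diffusion may depend on the present and the past of the state and the control,
through measures of finite variation. The usual conditions on the frequency function,
$\Pi\ge0$ (necessary) and $\Pi\ge\delta I$ (sufficient), leave the singular case
undecided. We give frequency inequalities with two analytic multipliers that are
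necessary and sufficient for an optimal control to exist for every initial history of
finite energy. Neither controllability nor nondegeneracy of $\Pi$ is assumed. We then
eliminate the multipliers. The criterion becomes a matrix Muckenhoupt condition and a
corona condition on a spectral factorization; for a scalar control it is one inequality
for means over frequency intervals. For equations without memory we also give an exact
criterion for each individual initial state.
\end{abstract}

Let $w=(w_1,\dots,w_d)$ be a standard Wiener process with respect to a filtration
$\F(t)$. The subject of this paper is the problem
\begin{equation}\label{sys}
dx(t)=(A*x+b*u)(t)\,dt+\sum_{j=1}^d(C_j*x+D_j*u)(t)\,dw_j(t),\qquad t\ge0,
\end{equation}
\begin{equation}\label{init}
x(t)=\varphi(t)\quad(t\le0),\qquad u(t)=v(t)\quad(t<0),
\end{equation}
\begin{equation}\label{cost}
\Phi[u(\cdot)]=\int_0^\infty\E F(x(t),u(t))\,dt=\min .
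\end{equation}
Here $x(t)\in\R^n$, and $u$ runs over the space $U=L^2[(0,\infty),\R^m]$ of non-random
functions. The form $F(x,u)=x^\top Gx+2x^\top Su+u^\top\Gamma u$, with real matrices
$G=G^\top$, $S$, $\Gamma=\Gamma^\top$, may have any signature. The coefficients
$A,b,C_j,D_j$ are real matrix measures of finite variation on $[0,\infty)$, and
$(A*x)(t)=\int A(d\tau)x(t-\tau)$. The {\em history} $(\varphi,v)$ is
$\F(0)$-measurable and has finite energy: $\varphi$ is locally absolutely continuous
and $\E\int_{-\infty}^0(|\varphi|^2+|\dot\varphi|^2+|v|^2)dt<\infty$. We call the
problem {\em solvable} if the minimum is attained for every history. If all the
measures are concentrated at zero, (\ref{sys}) is an ordinary It\^o equation with an
arbitrary square integrable initial state, and we say that it has {\em no memory}.

A tilde denotes the Fourier transform,
$\tilde A(\lambda)=\int e^{-i\lambda\tau}A(d\tau)$. Put
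\[
g(\lambda)=(i\lambda I-\tilde A(\lambda))^{-1},\qquad
T(Y)=\frac1{2\pi}\sum_j\int_{-\infty}^\infty g^*\tilde C_j^*Y\tilde C_jg\,d\lambda .
\]
Throughout, the equation is assumed {\em stable}: $\det(izI-\tilde A(z))\ne0$ for
${\rm Im}\,z\le0$, and the map $T$ on real symmetric matrices has spectral radius less
than one. Without memory this follows from exponential stability in the mean square.
Indeed, $A^\top Y+YA+\sum C_j^\top YC_j=-I$ then has a solution $Y>0$, so that $A$ is
Hurwitz and $T(Y)<Y$.

Let $X$ be the unique solution of
$X=T(X)+\frac1{2\pi}\int g^*Gg\,d\lambda$, and define
\[
\Theta=G+\sum_j\tilde C_j^*X\tilde C_j,\quad
S_1=S+\sum_j\tilde C_j^*X\tilde D_j,\quad
\Gamma_1=\Gamma+\sum_j\tilde D_j^*X\tilde D_j,
\]
\begin{equation}\label{Pi}
\Psi=g^*(\Theta g\tilde b+S_1),\qquad
\Pi=\tilde b^*\Psi+S_1^*g\tilde b+\Gamma_1 .
\end{equation}
These are bounded continuous functions of $\lambda\in\R$, with $\Pi=\Pi^*$ and
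$\Psi\in L^2$.

Dokuchaev (1984), building on Yakubovich (1974, 1975), treated equations without memory
with $D_j=0$ and $S=0$. He proved that $\Pi\ge0$ is necessary and that
$\Pi\ge\delta I$, $\delta>0$, is sufficient for an optimal control to exist. Nalitolela
and Dokuchaev (2011) gave a discrete-time analogue, and Anikushin (2020) extended the
nonsingular frequency theorem to deterministic delay equations. Singular problems
without memory have been studied by geometric and Riccati methods; see Willems,
Kitap\c{c}i and Silverman (1986), Ferrante and Ntogramatzidis (2016), and, for adapted
controls, Sun and Yong (2018). For infinite-dimensional deterministic systems, Reis
(2025) characterizes attainment by the solvability of a differential-algebraic
equation, and Hastir and Reis (2026) reduce indefinite costs to nonnegative ones when
a storage function exists.

Theorems 1--3 close the gap between the two frequency conditions. To our knowledge they
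are new even in the absence of noise. Theorem 4 specializes them to equations without
memory, where it is a frequency counterpart of the Riccati criteria just cited.

Several ideas are borrowed. Removing the noise by a change of the weights is due to
Dokuchaev (1984); for the underlying second-moment equation with delay, compare Appleby,
Mao and Riedle (2009). Range inclusions between Hankel and Toeplitz operators were
studied through the lemma of Douglas by Lotto (1990) and Bhuia (2024). The link between
Nehari's theorem and angles between subspaces goes back to Helson and Szeg\H{o} (1960).
The triangular block weight in Theorem 2 follows a device used by Isralowitz, Pott and
Treil (2020).

We write $|\cdot|$ for Euclidean and operator norms, and $(\cdot,\cdot)$, $\|\cdot\|$
for the inner product and norm of $L^2=L^2(\R,d\lambda/2\pi)$. The space $H^2$ consists
of the transforms of $L^2$-functions vanishing for $t<0$, the space $H^2_-$ is its
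orthogonal complement, and $P_+$, $P_-$ are the corresponding projections. The space
$H^\infty$ consists of the bounded analytic functions in ${\rm Im}\,z<0$. For vectors
and matrices these notations apply to the entries. The letter $c$ denotes various
constants.

\medskip
\textbf{1.} The main result is the following criterion.

\begin{theorem}\label{T1}
For a stable equation, the problem (\ref{sys})--(\ref{cost}) is solvable if and only if
$\Pi(\lambda)\ge0$ for all $\lambda$, and there are matrix functions $Q,Z\in H^\infty$
and numbers $\kappa\in[0,1)$, $c>0$ such that
\begin{equation}\label{Q}
|(\Pi(\lambda)-Q(\lambda))u|\le\kappa\,|\Pi(\lambda)u|,
\end{equation}
\begin{equation}\label{Z}
|(\Psi(\lambda)-Z(\lambda))u|\le c\,|\Pi(\lambda)u|
\end{equation}
for almost all $\lambda\in\R$ and all $u\in\C^m$.
\end{theorem}

If $\Pi\ge\delta I$, one can take $Q=\delta I$ and $Z=0$. This recovers the known
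sufficient condition.

\medskip
PROOF. {\em Removal of the noise.} By the Paley--Wiener theorem (Gripenberg, Londen and
Staffans (1990), Chapter 3), $g=\tilde\rho$, where the fundamental matrix $\rho$ of
$\dot y=A*y$ is bounded, integrable, and zero for $t<0$. From now on $u\in U$ and $v$
are extended by zero, so that the whole input is $u+v$. Put
$f=\dot\varphi-A*\varphi-b*v$ for $t<0$, and $f=0$ for $t>0$.

The map $y\mapsto\dot y-A*y$ is an isomorphism of the Sobolev space $W^{1,2}(\R)$ onto
$L^2(\R)$. Its inverse is convolution with $\rho$, and both maps are causal. Hence, as
the history runs over the deterministic ones, $(v,f)$ runs over all pairs of functions
in $L^2(-\infty,0)$. Moreover,
\[
y=\rho*(b*(u+v)+f)
\]
solves (\ref{sys}), (\ref{init}) with the stochastic term deleted.

Let $\sigma_j=C_j*x+D_j*(u+v)$ and $\eta_j=C_j*y+D_j*(u+v)$. Variation of constants and
the stochastic Fubini theorem give, for $t\ge0$,
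\begin{align*}
x(t)-y(t)&=\sum_j\int_0^t\rho(t-s)\sigma_j(s)\,dw_j(s),\\
\sigma_k(t)-\eta_k(t)&=\sum_j\int_0^t(C_k*\rho)(t-s)\sigma_j(s)\,dw_j(s).
\end{align*}
These integrals are orthogonal to the $\F(0)$-measurable variables $y(t)$, $\eta_k(t)$.
Put
\[
\Sigma_\tau(Y)=\sum_j\int_0^\tau\E\sigma_j^\top Y\sigma_j\,dt,\qquad
\Sigma^0(Y)=\sum_j\int_0^\infty\E\eta_j^\top Y\eta_j\,dt .
\]
For $Y\ge0$ and $\tau<\infty$, the It\^o isometry gives
$\Sigma_\tau(Y)\le\Sigma^0(Y)+\Sigma_\tau(T(Y))$. With $Y=\sum_{k\ge0}T^k(I)$ this
reads $\Sigma_\tau(I)\le\Sigma^0(Y)$, so $\Sigma_\infty(I)<\infty$. The isometry now
gives $\Sigma_\infty(Y-T(Y))=\Sigma^0(Y)$ for every symmetric $Y$. Since
$\int\rho^\top G\rho\,dt=X-T(X)$, we obtain
$\int_0^\infty\E(x-y)^\top G(x-y)dt=\Sigma^0(X)$. Therefore
\begin{equation}\label{red}
\Phi[u(\cdot)]=\E\int_0^\infty\Big[F(y,u+v)+\sum_j\eta_j^\top X\eta_j\Big]dt .
\end{equation}

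Extending this integral to the whole axis adds a term independent of $u$. Parseval's
formula and (\ref{Pi}) then give
\[
\Phi[u(\cdot)]=(R\tilde u,\tilde u)+2\,{\rm Re}\,(\ell,\tilde u)+{\rm const},
\qquad \ell=L(\E\tilde v,\E\tilde f).
\]
Omitting the tildes over signals from here on, the operators are
\[
Ru=P_+\Pi u\quad(u\in H^2),\qquad
L(v,f)=P_+(\Pi v+\Psi^*f)\quad(v,f\in H^2_-).
\]
They preserve real signals, so we may work in the complex spaces.

{\em A range inclusion.} The minimum is attained if and only if $R\ge0$ and the
equation $Ru+\ell=0$ has a solution. The form $(\Pi u,u)$ is unchanged when $u$ is
multiplied by $e^{i\lambda\tau}$, and the union of the spaces $e^{i\lambda\tau}H^2$ is
dense in $L^2$. Hence $R\ge0$ if and only if $\Pi\ge0$. Assume this. Solvability then
means that ${\rm Ran}\,L\subset{\rm Ran}\,R$.

We use the lemma of Douglas (1966): {\em for bounded Hilbert space operators, the
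inclusion ${\rm Ran}\,L\subset{\rm Ran}\,R$, an estimate $\|L^*u\|\le c\|R^*u\|$, and a
factorization $L=RB$ with bounded $B$ are equivalent.} Here
$L^*u=(P_-\Pi u,P_-\Psi u)$, and $\|\Pi u\|^2=\|Ru\|^2+\|P_-\Pi u\|^2$. So the
inclusion holds if and only if, for some $\kappa<1$ and $c$,
\begin{equation}\label{two}
\|P_-\Pi u\|\le\kappa\|\Pi u\|,\qquad\|P_-\Psi u\|\le c\|\Pi u\|
\qquad(\forall u\in H^2).
\end{equation}

{\em The multipliers.} Since $P_-Qu=0$ and $P_-Zu=0$ for $u\in H^2$, the inequalities
(\ref{Q}) and (\ref{Z}) imply the respective inequalities (\ref{two}).

For the converse we need two classical results. The first is the matrix Nehari theorem
(see Peller (2003)): {\em for a bounded matrix function $M$, the norm of
$u\mapsto P_-Mu$ on $H^2$ equals $\min_{M_1\in H^\infty}{\rm ess\,sup}\,|M-M_1|$.} The
second is due to Wiener and Masani (1957): {\em a bounded matrix function $M\ge0$ with
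$\log\det M\in L^1(d\lambda/(1+\lambda^2))$ can be written as $V^*V$, and also as
$V_1V_1^*$, where $V,V_1\in H^\infty$ are square and have outer determinants.}

Write $\Pi^2+\varepsilon I=V_\varepsilon^*V_\varepsilon$ in this way; then
$V_\varepsilon^{-1}\in H^\infty$. The second inequality in (\ref{two}) gives
$\|P_-\Psi V_\varepsilon^{-1}u\|\le c\|u\|$ on $H^2$. Apply Nehari's theorem and
multiply on the right by $V_\varepsilon$. We get $Z_\varepsilon\in H^\infty$ such that,
almost everywhere,
\[
|(\Psi-Z_\varepsilon)u|^2\le c^2(|\Pi u|^2+\varepsilon|u|^2)\qquad(\forall u\in\C^m).
\]
The sets of functions $Z_\varepsilon\in H^\infty$ with this property are nonempty and
weak$^*$ compact, and they decrease as $\varepsilon\downarrow0$. Any element of their
intersection satisfies (\ref{Z}), with the same constant $c$. The same argument with
$\Pi,\kappa$ in place of $\Psi,c$ gives (\ref{Q}). The theorem is proved.

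\medskip
The analysis of the range inclusion used only the boundedness of $\Psi$, and the same
will be true in Theorem 2. We may therefore replace $\Psi$ by zero. Thus, when
$\Pi\ge0$, condition (\ref{Q}) alone is the criterion for an optimal control to exist
for all histories with $f=0$.

\medskip
\textbf{2.} We now eliminate the multipliers. Let $\HH=(1+i\lambda)H^2$. A conformal
map turns $\HH$ into the Hardy space of the disc. In particular, every bounded matrix
function has the form $K^*+K_1$ with $K,K_1\in\HH$.

An $r\times m$ function $W\in H^\infty$ is {\em outer} if $WH^2$ is dense in $H^2$. We
call $(W,K)$ a {\em factorization} if $W$ is outer, $K\in\HH$ has size $r\times n$, and
\[
\Pi=W^*W,\qquad\Psi-K^*W\in\HH .
\]
The case $r=0$ is allowed, with empty determinants equal to one. Put
\[
\Delta=\begin{pmatrix}WW^*+KK^*&K\\ K^*&I\end{pmatrix}.
\]
Let $\langle\cdot\rangle_\II$ denote the mean over a bounded interval $\II\subset\R$,
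and $\langle\cdot\rangle_z$ the Poisson mean at the point $z$.

\begin{theorem}\label{T2}
Let the equation be stable. If the problem is solvable, then a factorization exists.
Given any factorization, the problem is solvable if and only if
\begin{equation}\label{A2}
\sup_\II\big|\langle\Delta\rangle_\II^{1/2}\langle\Delta^{-1}\rangle_\II^{1/2}\big|<\infty,
\end{equation}
\begin{equation}\label{cor}
\inf_{{\rm Im}\,z<0}\big[\log\det(W(z)W(z)^*)-\langle\log\det(WW^*)\rangle_z\big]>-\infty .
\end{equation}
Condition (\ref{cor}) is automatic when $r=m$. In a solvable problem the optimal
control is unique if and only if $r=m$, that is, $\det\Pi\ne0$ almost everywhere.
\end{theorem}

PROOF. If $W$ is outer, then $W(z)$ has rank $r$ for each $z$, because evaluation at
$z$ is continuous on $H^2$. So some minor of order $r$ is a nonzero element of
$H^\infty$. By the Cauchy--Binet formula,
$\log\det(WW^*)\in L^1(d\lambda/(1+\lambda^2))$. In particular $WW^*>0$ almost
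everywhere.

{\em Existence of a factorization.} Let the problem be solvable, and let $\cal M$ be
the closure of $\Pi^{1/2}H^2$ in $L^2$. By (\ref{two}),
\[
\|\Pi^{1/2}h\|\le c\|P_+\Pi^{1/2}h\|\qquad(\forall h\in{\cal M}).
\]
Suppose that $e^{i\lambda\tau}h\in\cal M$ for all $\tau\ge0$. Then
$\|\Pi^{1/2}h\|\le c\|P_+e^{i\lambda\tau}\Pi^{1/2}h\|\to0$ as $\tau\to\infty$. Since
$\cal M$ is orthogonal to the kernel of $\Pi^{1/2}$, it follows that $h=0$.

The Beurling--Lax--Halmos theorem (see Helson (1964)) therefore applies: {\em a closed
subspace with $e^{-i\lambda\tau}{\cal M}\subset\cal M$ for $\tau\ge0$ and
$\bigcap_{\tau\ge0}e^{-i\lambda\tau}{\cal M}=\{0\}$ equals $VH^2$, where $V$ is a
measurable $m\times r$ function with $V^*V=I$.} The bounded function $W=V^*\Pi^{1/2}$
maps $H^2$ onto a dense subspace of $H^2$, so it belongs to $H^\infty$ and is outer.
Also $VW=\Pi^{1/2}$, whence $W^*W=\Pi$.

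By (\ref{Z}), $\Psi-Z$ vanishes on $\ker W(\lambda)$. Hence $\Psi-Z=YW$, where
$Y=(\Psi-Z)W^*(WW^*)^{-1}$. Again by (\ref{Z}), $|Yk|\le c|W^*k|$ for $k\in\C^r$, so $Y$
is bounded. Write $Y=K^*+K_1$ with $K,K_1\in\HH$. Then $\Psi-K^*W=Z+K_1W\in\HH$.

{\em Two conditions for solvability.} Now let $(W,K)$ be any factorization. Choose a
square $W_0\in H^\infty$ with outer determinant and $W_0W_0^*=WW^*$. Put $J=W_0^{-1}W$,
so that $JJ^*=I$ on the axis. By Smirnov's maximum principle, $J\in H^\infty$ and
$|J(z)|\le1$. By the same principle, if $k\in H^2$ and $W_0^{-1}k\in L^2$, then
$W_0^{-1}k\in H^2$. If $r=m$, then $\det W$ is outer, and we can take $J=I$.

Let $C_0^\infty$ be the space of smooth, compactly supported functions of $\lambda$.
Solvability is equivalent to the following statement: for all $h\in L^2$ and
$f\in C_0^\infty$, the equation
\begin{equation}\label{eqR}
Ru=P_+(\Pi h+\Psi^*P_-f)
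\end{equation}
has a solution $u\in H^2$ with $\|u\|\le c(\|h\|+\|f\|)$. Indeed, if $L=RB$, take
$u=P_+h+B(P_-h,P_-f)$. The converse follows by density and weak compactness.

For $f\in C_0^\infty$, integration by parts shows that $(1+i\lambda)P_+f$ and the
complex conjugate of $(1-i\lambda)P_-f$ belong to $H^\infty$. Consequently
\[
KP_+f\in H^2,\qquad KP_-f\in L^2,\qquad(\Psi^*-W^*K)P_-f\in H^2_- .
\]
The operator $P_+W^*$ annihilates $H^2_-$, and it is injective on $H^2$ because $W$ is
outer. So (\ref{eqR}) is equivalent to
\begin{equation}\label{eqW}
Wu=P_+(Wh+KP_-f).
\end{equation}
With $q=Jh$ this reads
\[
Ju=\Lambda(q,f),\qquad\mbox{where}\quad\Lambda(q,f)=W_0^{-1}P_+(W_0q+KP_-f).
\]
Every $q\in L^2$ arises from some $h$ of the same norm, namely $h=J^*q$. Furthermore,
$\Lambda(q,0)=q$ for $q\in H^2$, and $\Lambda(q,f)$ belongs to $H^2$ whenever it
belongs to $L^2$. By the open mapping theorem, solvability is thus equivalent to the
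pair of conditions
\begin{equation}\label{al}
JH^2=H^2,
\end{equation}
\begin{equation}\label{be}
\|\Lambda(q,f)\|\le c(\|q\|+\|f\|)\qquad(\forall q\in L^2,\ \forall f\in C_0^\infty).
\end{equation}

{\em Condition (\ref{al}).} Since $\det W_0$ is outer, the bracket in (\ref{cor})
equals $\log\det(J(z)J(z)^*)$. If (\ref{al}) holds, then $\|P_+J^*k\|\ge\delta\|k\|$ on
$H^2$ for some $\delta>0$. Taking reproducing kernels for $k$ gives
$J(z)J(z)^*\ge\delta^2I$, and (\ref{cor}) follows.

Conversely, assume (\ref{cor}). Let $J_s=JE_s$ be the $r\times r$ submatrices of $J$,
where the constant matrices $E_s$ select columns. By the Cauchy--Binet formula,
$\inf_z\sum_s|\det J_s(z)|^2>0$. The corona theorem of Carleson (1962) provides
$h_s\in H^\infty$ with $\sum h_s\det J_s=1$. Then $\sum h_sE_s\,{\rm adj}\,J_s$ is a
right inverse of $J$ in $H^\infty$, which gives (\ref{al}).

{\em Condition (\ref{be}).} For $\xi=(q,f)\in L^2\times C_0^\infty$ we have
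\[
N^{-1}P_+N\xi=(\Lambda(q,f),P_+f),\qquad\mbox{where}\quad
N=\begin{pmatrix}W_0&K\\0&I\end{pmatrix},\quad NN^*=\Delta .
\]
Also $(P_+N\xi,h)=(\xi,N^*P_+h)$ for $h\in C_0^\infty$. Hence (\ref{be}) implies
\begin{equation}\label{wt}
\|N^*P_+h\|\le c\|N^*h\|\qquad(\forall h\in C_0^\infty).
\end{equation}
Conversely, (\ref{wt}) and the Riesz representation theorem give $\psi\in L^2$ with
$\|\psi\|\le c\|\xi\|$ and $(P_+N\xi,h)=(\psi,N^*h)$ for all $h\in C_0^\infty$. Then
$N\psi=P_+N\xi$, and (\ref{be}) follows.

Inequality (\ref{wt}) says that $P_+$ is bounded in the space $L^2$ with the weight
$\Delta$. Treil and Volberg (1997) proved that {\em for a locally integrable, almost
everywhere positive definite matrix weight $\Delta$, this is equivalent to (\ref{A2}).}

Finally, $\ker R=\{u\in H^2:Wu=0\}$. This space is trivial if $r=m$. If $r<m$, Cramer's
rule gives a nonzero column in $H^\infty$ annihilated by $W$, and we divide it by
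$1+i\lambda$. The theorem is proved.

\medskip
For a scalar control no factorization has to be computed. Put $\Psi_-=P_-\Psi$. If
$\Pi\equiv0$, then by (\ref{two}) the problem is solvable exactly when $\Psi_-=0$.

\begin{theorem}\label{T3}
Let the equation be stable, $m=1$, and $\Pi\not\equiv0$. The problem is solvable if and
only if $\Pi>0$ almost everywhere and
\begin{equation}\label{sc}
\sup_\II\ \langle\Pi^{-1}\rangle_\II\,
\big\langle\Pi+|\Psi_--\langle\Psi_-\rangle_\II|\big\rangle_\II<\infty .
\end{equation}
\end{theorem}

PROOF. We may assume $\Pi\ge0$. Write $\mu\in A_2$ if
$\sup_\II\langle\mu\rangle_\II\langle\mu^{-1}\rangle_\II<\infty$. For such a weight,
$\mu$ and $\mu^{-1}$ belong to $L^1(d\lambda/(1+\lambda^2))$; so a bounded $\mu\in A_2$
is the squared modulus of an outer function. Theorem 2 with $\Psi=0$ and $K=0$ now shows
that a multiplier $Q$ exists if and only if $\Pi\in A_2$. As (\ref{sc}) also implies
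$\Pi\in A_2$, we assume this. Then (\ref{sc}) is equivalent to
\begin{equation}\label{bmo}
\langle|\Psi_--\langle\Psi_-\rangle_\II|\rangle_\II\le c\langle\Pi\rangle_\II
\qquad(\forall\II).
\end{equation}

We use the theorem of Bloom (1985): {\em for $\mu,\nu\in A_2$, the commutator
$\psi P_+-P_+\psi$ is bounded from $L^2(\mu)$ to $L^2(\nu)$ if and only if
$\langle|\psi-\langle\psi\rangle_\II|\rangle_\II\le c\langle(\mu/\nu)^{1/2}\rangle_\II$
for all $\II$.} Apply it to the entries of $\Psi_-$, with $\mu=\Pi$ and $\nu=\Pi^{-1}$.
On $C_0^\infty$ the commutator equals $P_-\Psi P_+$. So (\ref{bmo}) holds exactly when
$P_-\Psi P_+$ is bounded from $L^2(\Pi)$ to $L^2(\Pi^{-1})$.

If (\ref{Z}) holds, this operator equals $P_-(\Psi-Z)P_+$. It is bounded, since $P_\pm$
are bounded in both weighted spaces and $|\Psi-Z|\le c\Pi$.

Conversely, let it be bounded. Take $V_\varepsilon$ invertible in $H^\infty$ with
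$|V_\varepsilon|^2=\Pi+\varepsilon$. For $u,q\in H^2$ we get
\[
|(\Psi u,\bar q)|\le c\|\Pi^{1/2}u\|\,\|\Pi^{1/2}q\|
\le c\|V_\varepsilon u\|\,\|V_\varepsilon q\| .
\]
The left side depends only on the product $uq$. Replacing $u,q$ by
$V_\varepsilon u,\ q/V_\varepsilon$ gives $\|P_-\Psi u\|\le c\|(\Pi+\varepsilon)u\|$.
Letting $\varepsilon\to0$, we obtain the second inequality in (\ref{two}). The theorem
is proved.

\medskip
EXAMPLE 1. Let $n=m=1$, $C^2<2$, $\gamma=(1-C^2/2)^{-1}$, $\beta>0$, and
\[
dx=(-x+b*u)dt+Cx\,dw,\quad b(d\tau)=\beta(1+\tau)^{-1-\beta}d\tau,\quad
F=\gamma u^2-x^2 .
\]
Then $\Theta=-\gamma$, and
\[
\Pi=\gamma\,\frac{\lambda^2+1-|\tilde b|^2}{1+\lambda^2},\qquad
\Psi=-\frac{\gamma\tilde b}{1+\lambda^2}.
\]
For every $\beta$ we have $\Pi\ge0$ and $\Pi(0)=0$. We claim that {\em the problem is
solvable if and only if $\beta<1$, and the optimal control is then unique.}

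Write $1-|\tilde b|^2=\E[1-\cos\lambda(\tau-\tau')]$, where $\tau,\tau'$ are
independent with law $b$, and let $0<|\lambda|\le1$. If $\beta\ge1$, the probability
that $|\tau-\tau'|>t$ is at most $2/t$. This gives $\Pi\le c|\lambda|$, so (\ref{sc})
fails.

If $\beta<1$, then $|1-\tilde b|\le\E\min(2,|\lambda|\tau)\le c|\lambda|^\beta$. The
event $\{2\le|\lambda|\tau\le3,\ |\lambda|\tau'\le1\}$ shows that
$1-|\tilde b|^2\ge c^{-1}|\lambda|^\beta$. Hence, on the whole axis, $\Pi$ is
comparable to the $A_2$ weight $\min(|\lambda|^\beta,1)$, so $Q$ exists. Also (\ref{Z})
holds with $Z=-\gamma$. Thus the strict frequency inequality is not necessary even for
unique solvability.

\medskip
EXAMPLE 2. Let $n=1$, $m=2$, $h>0$, $F=2x^2$, and
\[
dx=-x\,dt+[u_1(t)-2u_1(t-1)+u_2(t)+2^hu_2(t-h)]\,dw .
\]
Here $X=1$, $\Psi=0$, and $\Pi=\tilde D^*\tilde D$ with
$\tilde D=(1-2e^{-i\lambda},\ 1+2^he^{-ih\lambda})$. The rank of $\Pi$ is always one,
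and its nonzero eigenvalue is at least one. We claim that {\em the problem is solvable
if and only if $h$ is rational.} We can take $K=0$, so (\ref{A2}) holds, and
(\ref{cor}) means that $\inf|W(z)|>0$.

The inner factor of the first entry of $\tilde D$ is $(1-2e^{-iz})/(2-e^{-iz})$. It is
analytic across the axis and tends to $1/2$ as $iz\to+\infty$, so it is a Blaschke
product. At its zeros, given by $iz=\log2+2\pi ik$ with integer $k$, the second entry
equals $1+e^{-2\pi ikh}$. For irrational $h$ these numbers are nonzero and accumulate
at zero. Hence $W=\tilde D$ is outer, and (\ref{cor}) fails.

For $h=p/q$, the row $\tilde D$ is a polynomial in $\zeta=e^{-iz/q}$ that does not
vanish for $|\zeta|=1$. Divide it by the finite Blaschke product in $\zeta$ formed from
the common zeros of its entries in $|\zeta|<1$. The resulting $W$ satisfies
$\inf|W(z)|>0$, and it is outer by the corona theorem.

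\medskip
\textbf{3.} Finally, let the equation have no memory. We identify the measures with
matrices and put $a=\E x(0)$. Now $\Theta,S_1,\Gamma_1$ are constant, $\Pi$ and $\Psi$
are rational, and $\Pi(\infty)=\Gamma_1$. In (\ref{red}) we may extend $y$ by zero to
$t<0$; its mean then has the transform $g(bu+a)$. Parseval's formula gives
$\ell=P_+\Psi^*a$.

Assume $\Pi\ge0$, and let $r$ be its maximal rank. By Youla (1961), $\Pi=W^*W$ with a
rational outer $r\times m$ function $W$, and $W_0$ can also be taken rational. Then $J$
is continuous and of rank $r$ on the closed half-plane, including infinity. So
(\ref{cor}) and (\ref{al}) hold, and $WH^2=W_0H^2$.

{\em One initial state.} The equation $Ru+\ell=0$ says that $k=-Wu$ satisfies
\begin{equation}\label{k}
P_+(W^*k-\Psi^*a)=0,\qquad k\in H^2 .
\end{equation}
A solution of (\ref{k}) lies in $WH^2$ exactly when $W_0^{-1}k\in L^2$. The operator
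$P_+W^*$ on $H^2$ is injective and commutes with left translations in time, and the
left translate of $P_+\Psi^*a$ by $\tau$ is $P_+\Psi^*e^{A\tau}a$. So if (\ref{k}) has
a solution $k_a$, it is unique, the map $a'\mapsto k_{a'}$ is defined and linear on the
span of the vectors $e^{A\tau}a$, and the translates of $k_a$ are $k_{e^{A\tau}a}$. By
the Cayley--Hamilton theorem, $\chi(d/dt)$ annihilates the inverse transform of $k_a$
on $t>0$, where $\chi(s)=\det(sI-A)$. Hence $k_a=p(i\lambda)/\chi(i\lambda)$ for a
vector polynomial $p$ of degree less than $n$.

{\em All initial states.} By the proof of Theorem 2 with $\Psi=0$ and $K=0$, a
multiplier $Q$ exists if and only if $W_0^{-1}P_+W_0$ is bounded on $L^2$. This holds
if $W_0^{-1}$ is bounded. Conversely,
\[
W_0^{-1}P_+\frac{W_0}{1-i\lambda}=\frac{I-W_0(\lambda)^{-1}W_0(-i)}{1-i\lambda},
\]
and this rational function is in $L^2$ only if $W_0^{-1}$ is bounded. The matrices
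$\Pi$ and $W_0W_0^*$ have the same nonzero eigenvalues. So $Q$ exists exactly when
$\Pi$ has rank $r$ at all points of $\R\cup\{\infty\}$.

Assume this rank condition. Then (\ref{Z}) requires only that $\Psi-Z$ vanish on
$\ker\Pi(\lambda)$. In particular, the problem is solvable if $Z=P_0gb$ has this
property for a constant matrix $P_0$.

Conversely, let the problem be solvable, and choose an optimal $u$ depending linearly
on $a$. With $y=g(bu+a)$ and $\xi=\Theta y+S_1u\in H^2$, we have
\[
\Pi u+\Psi^*a=b^\top g^*\xi+S_1^\top y+\Gamma_1u .
\]
The left side is in $H^2_-$ by optimality, so it equals $b^\top P_-g^*\xi$. Since $g^*$
is the transform of $e^{-A^\top t}{\bf 1}_{t<0}$, we have $P_-g^*\xi=g^*\psi$, where
$\psi=\int_0^\infty e^{A^\top t}\check\xi(t)dt$ and $\check\xi$ is the inverse
transform of $\xi$. Write $\psi=P_0^\top a$. Then $(\Psi-P_0gb)^*a=-\Pi u$ for every
$a$. Hence $\Psi-P_0gb$ vanishes on $\ker\Pi(\lambda)$ for almost all $\lambda$, and
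for all $\lambda$ because this kernel depends continuously on $\lambda$.

If $(A,b)$ is controllable, every $a$ is the value $\varphi(0)$ of a history with
$f=0$, so the existence of $Q$ suffices. We have proved the following.

\begin{theorem}\label{T4}
Let the equation be stable and have no memory.
\begin{itemize}
\item[(a)] An optimal control exists for every initial state if and only if $\Pi\ge0$,
the rank of $\Pi(\lambda)$ equals that of $\Gamma_1$ for all $\lambda\in\R$, and there
is a constant $n\times n$ matrix $P_0$ such that
\[
\Pi(\lambda)u=0\ \Longrightarrow\ \Psi(\lambda)u=P_0g(\lambda)bu
\qquad(\forall\lambda\in\R,\ \forall u\in\C^m).
\]
The last condition can be omitted if $(A,b)$ is controllable.
\item[(b)] An optimal control exists for a given initial state with mean $a$ if and
only if $\Pi\ge0$ and, for a rational outer factor $W$ of $\Pi$, equation (\ref{k}) has
a solution $k=p(i\lambda)/\det(i\lambda I-A)$, where $p$ is a vector polynomial of
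degree less than $n$, such that
\[
\int_{-\infty}^\infty k^*(WW^*)^{-1}k\,d\lambda<\infty .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Examples 1 and 2 show that, with memory, constancy of the rank of $\Pi$ is neither
necessary nor sufficient for solvability, even when $\Pi\ge0$ and (\ref{Z}) holds.
\end{remark}

\begin{remark}
In a solvable problem, (\ref{eqW}) also describes the optimal controls. For a
deterministic history, their transforms are the solutions $u\in H^2$ of
$Wu=-P_+(Wv+Kf)$. The map $f\mapsto P_+Kf$ is extended here from $P_-C_0^\infty$ to
$H^2_-$ by continuity, which (\ref{be}) permits.
\end{remark}

\subsection*{References}
\begingroup
\parindent=0pt \parskip=3pt

M. Anikushin. Frequency theorem and inertial manifolds for neutral delay equations.
arXiv:2003.12499 (2020).

J.A.D. Appleby, X. Mao and M. Riedle. Geometric Brownian motion with delay: mean square
characterisation. {\em Proc. Amer. Math. Soc.} {\bf 137} (2009), 339--348.

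S.R. Bhuia. Factorization of Hankel operators, range inclusion of Toeplitz and Hankel
operators on the vector-valued Hardy space. {\em C. R. Math.} {\bf 362} (2024),
1773--1778.

S. Bloom. A commutator theorem and weighted BMO. {\em Trans. Amer. Math. Soc.}
{\bf 292} (1985), 103--122.

L. Carleson. Interpolations by bounded analytic functions and the corona problem.
{\em Ann. of Math.} {\bf 76} (1962), 547--559.

N. Dokuchaev. A frequency criterion for the existence of an optimal control for It\^o
equations. {\em Vestnik Leningrad Univ. Math.} {\bf 16} (1984), 41--47.
arXiv:1101.0266.

R.G. Douglas. On majorization, factorization, and range inclusion of operators on
Hilbert space. {\em Proc. Amer. Math. Soc.} {\bf 17} (1966), 413--415.

A. Ferrante and L. Ntogramatzidis. Continuous-time singular linear-quadratic control:
necessary and sufficient conditions for the existence of regular solutions.
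{\em Systems Control Lett.} {\bf 93} (2016), 30--34.

G. Gripenberg, S.-O. Londen and O. Staffans. {\em Volterra Integral and Functional
Equations.} Cambridge University Press, 1990.

A. Hastir and T. Reis. Optimal control of infinite-dimensional dissipative systems.
arXiv:2603.24507 (2026).

H. Helson. {\em Lectures on Invariant Subspaces.} Academic Press, 1964.

H. Helson and G. Szeg\H{o}. A problem in prediction theory. {\em Ann. Mat. Pura Appl.}
{\bf 51} (1960), 107--138.

J. Isralowitz, S. Pott and S. Treil. Commutators in the two scalar and matrix weighted
setting. arXiv:2001.11182 (2020).

B.A. Lotto. Range inclusion of Toeplitz and Hankel operators. {\em J. Operator Theory}
{\bf 24} (1990), 17--22.

P.S. Nalitolela and N. Dokuchaev. Frequency theorem for discrete time stochastic system
with multiplicative noise. arXiv:1106.3759 (2011).

V.V. Peller. {\em Hankel Operators and Their Applications.} Springer, 2003.

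T. Reis. The infinite-dimensional dissipation inequality. arXiv:2508.18436 (2025).

J. Sun and J. Yong. Stochastic linear quadratic optimal control problems in infinite
horizon. {\em Appl. Math. Optim.} {\bf 78} (2018), 145--183.

S. Treil and A. Volberg. Wavelets and the angle between past and future. {\em J. Funct.
Anal.} {\bf 143} (1997), 269--308.

N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I.
{\em Acta Math.} {\bf 98} (1957), 111--150.

J.C. Willems, A. Kitap\c{c}i and L.M. Silverman. Singular optimal control: a geometric
approach. {\em SIAM J. Control Optim.} {\bf 24} (1986), 323--337.

V.A. Yakubovich. The frequency theorem for the case where the state space and the
control space are Hilbert spaces, and its applications in some problems of synthesis of
an optimal control, I, II. {\em Sibirsk. Mat. Zh.} {\bf 15} (1974), 639--668; {\bf 16}
(1975), 1081--1102.

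D.C. Youla. On the factorization of rational matrices. {\em IRE Trans. Inform. Theory}
{\bf 7} (1961), 172--189.
\endgroup
\end{document}
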